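# Byzantine-Robust Federated Learning with Bounded Worker Memory

Claude

*Autonomous unpublished manuscript*

**Abstract**—We study Byzantine-robust stochastic optimization when each worker keeps only $s$ bits between communication rounds. If the server cannot hold fixed identities accountable, stateless workers suffer an error floor. The known remedy, worker-side momentum, stores a model-sized vector on every device. We determine the trade-off between these extremes up to logarithmic factors. With $N$ workers, Byzantine fraction $\delta$, noise variance $\sigma^2$, and at least logarithmic memory, estimating a $d$-dimensional gradient to an accuracy $\varepsilon$ below the floor takes

$$\tilde\Theta\Big(\frac{\sigma^2}{\varepsilon^2}\Big(\delta+\frac{d_{\rm eff}}{Ns}\Big)\Big)$$

rounds. Here $d_{\rm eff}=\min\{d,\delta\sigma^2/\varepsilon^2\}$ for anonymous uploads, and $d_{\rm eff}=d$ for a mobile adversary that overwrites at least logarithmically many uploads per round. For smooth non-convex losses and anonymous uploads, logarithmic memory removes the floor in every dimension. The optimal dimension-free round complexity then scales as $\varepsilon^{-6}/s$, until it meets the $\varepsilon^{-4}$ rate of momentum at $s\approx\sigma^2/(N\varepsilon^2)$. The lower bounds allow unlimited communication and server memory.

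**Index Terms**—Federated learning, Byzantine resilience, worker memory, momentum, lower bounds.

## I. Introduction

Federated learning (FL) trains a shared model from gradients that many devices compute on their own data [1]. Two difficulties arise on small devices. First, some participants may be Byzantine and upload arbitrary information [2]–[4]. Second, a device can devote little storage to a training task between rounds, so cross-device systems favor stateless clients [1].

These requirements conflict. An adversary can hide a small, persistent bias inside the gradient noise [5]. Karimireddy, He, and Jaggi [6] proved that no server can remove this bias from unordered collections of fresh stochastic gradients. They also showed that worker-side momentum removes it, at the cost of $d$ stored numbers per worker. We ask how much of this memory is necessary, and how many additional rounds a smaller memory costs.

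### A. Related Works

*a) Byzantine resilience:* Early aggregation rules treat each round separately [2]–[4], and some allow the corrupted workers to change between rounds [3]. Vanishing error has been obtained in three ways. The server can track each worker's accumulated gradients [7], [8], which requires reliable identities and a fixed Byzantine set. The workers can use mini-batches that grow with the target accuracy [9]. Finally, the workers can keep momentum vectors [6], [10], [11]; see [12] for a recent unified analysis. Only the last approach works with anonymous uploads and a fixed mini-batch size. To our knowledge, neither a dimension-free memory bound nor a memory lower bound beyond the stateless case was known in this setting.

*b) Resource constraints:* Memory–query trade-offs in convex optimization restrict the memory of the entire algorithm [13]. Lower bounds for distributed estimation restrict the length of the uploads [14]. Neither applies directly here, since our server may receive and store every raw gradient. Worker memory matters only because the server cannot trust what it receives.

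### B. Our Contributions

- We propose **Clip-and-Sketch**, which removes the error floor with logarithmic worker memory for any Byzantine fraction bounded away from $1/2$. With anonymous uploads, neither its memory nor its round complexity grows with the dimension.
- We construct attacks under which an upload of any length reveals no more than the $s$ bits that its sender keeps. They give matching lower bounds for gradient estimation under both adversaries.
- We prove a matching $\varepsilon^{-6}/s$ lower bound for non-convex learning with anonymous uploads. Hence $\tilde\Theta(1+\sigma^2/(N\varepsilon^2))$ bits are necessary and sufficient to match worker-side momentum in arbitrary dimension.

**Organization.** Section II defines the model. Section III presents the algorithm and the theorems, and Section IV concludes. The appendices contain the proofs.

## II. Problem Description and Preliminaries

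### A. Federated Learning with Bounded Worker Memory

A server and $N$ workers minimize a loss $f:\mathbb R^d\to\mathbb R$.

**Assumption 1 (Smoothness).** The gradient $\nabla f$ is $L$-Lipschitz, and $f(0)-\inf f\le\Delta$.

**Assumption 2 (Stochastic gradients).** The workers share an oracle with $\mathbb E\,g(x;\xi)=\nabla f(x)$ and $\mathbb E\|g(x;\xi)-\nabla f(x)\|^2\le\sigma^2$. Each call uses an independent sample $\xi$.

In an *$s$-bit protocol*, each worker has a state in $\{0,1\}^s$, where $s\ge1$. A round has three steps.

1. The server broadcasts any message computed from its history and random coins.
2. Each honest worker chooses a point $x$ from the broadcast, its label, its state, and fresh coins. It obtains one stochastic gradient at $x$.
3. The worker computes an upload of arbitrary length and a new state. It erases everything else before the next broadcast.

### B. Byzantine Adversaries

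The adversary knows the instance and the protocol. It also sees all states, coins, and samples, including those of the current round. Its budget is $B\ge1$, and $\delta:=B/N$. We consider two models.

- **Anonymous.** The adversary controls a fixed set of $B$ workers, and the other $H=N-B$ are honest. The server receives the unordered multiset of uploads. A worker may include its label in an upload, but the adversary may copy it.
- **Mobile.** All $H=N$ workers follow the protocol, and the server sees the sender of each upload. In each round, the adversary overwrites up to $B$ uploads of its choice. It cannot alter the states.

A protocol *solves* a class of instances if, for every instance and adversary, its output satisfies $\|\nabla f(\hat x)\|\le\varepsilon$ with probability at least $3/4$.

Throughout, $\delta\le1/2-\chi$ for a fixed $\chi>0$. The positive constants $c,C,C_0,C_1,\dots$ and those in $O(\cdot)$ depend only on $\chi$.

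### C. Revisiting Worker-Side Momentum

In the anonymous model, stateless workers cannot reach $\varepsilon^2\ll\delta\sigma^2$, whereas worker-side momentum needs, to leading order,

$$K_{\rm mom}=O\big(L\Delta\,\delta\sigma^2/\varepsilon^4\big)\tag{1}$$

rounds [6]. We therefore put $\nu:=\sigma^2/\varepsilon^2$ and assume $\delta\nu\ge1$ and $L\Delta\ge\varepsilon^2$. Define

$$d_{\rm eff}:=\begin{cases}\min\{d,\delta\nu\},&\text{anonymous},\\ d,&\text{mobile},\end{cases}\qquad \ell:=\ln(N\nu d_{\rm eff}),\qquad \Lambda:=\ell+\ln\frac{L\Delta}{\varepsilon^2}.$$

The notation $\tilde\Theta$ hides powers of these logarithms.

We also use a classical selection rule [15]. Given finitely many vectors, $\mathrm{Ctr}$ returns the input that is the center of the smallest ball containing more than half of the inputs. It satisfies

$$\text{more than half of the inputs lie within }R\text{ of }\mu\ \Longrightarrow\ \|\mathrm{Ctr}-\mu\|\le3R.\tag{2}$$

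Indeed, the selected ball has radius at most $2R$ and contains one of those inputs.

## III. Clip-and-Sketch and Its Complexity Analysis

### A. Clip-and-Sketch Algorithm

Algorithm 1 estimates one gradient. Its parameters are specified in Appendix A. Put $S:=40\sigma/\sqrt\chi$, and let $P_V$ denote orthogonal projection onto $V$. The quantizer $Q$ clips a number to $[-S^2/\vartheta,S^2/\vartheta]$ and rounds it toward zero to a multiple of $\vartheta$.

---

**Algorithm 1: Clip-and-Sketch at a point $x$**

1. For $K_1$ rounds, the workers upload raw stochastic gradients at $x$. The server pools the received vectors $X_j$ and sets $v=\mathrm{Ctr}(\{X_j\})$.
2. In the mobile model, set $V=\mathbb R^d$ and $\bar Y=0$. In the anonymous model, clip $X_j-v$ to norm at most $S/\sqrt\delta$, call the result $Y_j$, and compute
$$\bar Y=\frac1{K_1H}\sum_jY_j,\qquad \hat\Sigma=\frac1{K_1H}\sum_jY_jY_j^\top.$$
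Let $V$ be the span of the $r$ leading eigenvectors of $\hat\Sigma$.
3. The server draws independent standard Gaussian vectors $a_{b,i}\in V$ for $b\le J$ and $i\le m$. Every later broadcast contains these vectors, $x$, $v$, and the round number.
4. Run $T$ epochs of $\tau$ rounds each. At the start of an epoch, each worker stores a uniformly random bucket $b\le J$ and resets $m$ counters. In each round, it adds $Q(\langle a_{b,i},g(x;\xi)-v\rangle)$ to counter $i$. In the last round, it reports $b$ and its counters divided by $\tau$.
5. Let $y_{b,i}$ be the average $i$-th entry of the reports for bucket $b$, or zero if there are none. The server computes
$$\hat u\in\arg\min_{u\in V}\sum_{b,i}|y_{b,i}-\langle a_{b,i},u\rangle|.\tag{3}$$
6. Return $v+\hat u+P_{V^\perp}\bar Y$.

---

- On the worker side, the only persistent data are one bucket index and $m$ counters.
- On the server side, Step 2 is centered clipping [6]. Its bias is as large as the error floor, but it lies almost entirely in $V$. The workers therefore spend their memory only on $V$.

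Confining the effect of corruption to the leading principal components is an idea of Lai, Rao, and Vempala [16]. Step 5 combines bucketing [17] with $\ell_1$ decoding [18]. For $\delta>10^{-3}$, we replace Step 5 by a consensus decoder given in Appendix A. We do not claim that this second decoder is computationally efficient.

### B. Theoretical Results

**Theorem 1 (Upper bounds).** *Suppose that Assumptions 1 and 2 hold and $s\ge C\ell$. In either model:*

*(a) Algorithm 1 is an $s$-bit protocol. With probability at least $3/4$, it estimates $\nabla f(x)$ to accuracy $\varepsilon$. It uses $O(\Gamma)$ rounds, where*

$$\Gamma:=\nu\Big(\delta+\frac{d_{\rm eff}\,\ell}{Ns}\Big).$$

*(b) Gradient descent with these estimates solves the problem in*

$$O\Big(\frac{L\Delta}{\varepsilon^2}\,\Gamma\,\ln\frac{2L\Delta}{\varepsilon^2}\Big)$$

*rounds.*

Part (a) solves the quadratic problem $f(x)=\frac12\|x-\mu\|^2$, since $\nabla f(0)=-\mu$. The next theorem shows that it is optimal there up to logarithms.

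**Theorem 2 (Lower bound for gradient estimation).** *In the mobile model, assume $B\ge C\ell$ and $\delta\nu\ge C$. In either model, every $s$-bit protocol that solves all quadratics $\frac12\|x-\mu\|^2$ with $\|\mu\|\le3\varepsilon$ under Assumption 2 needs*

$$K\ge c\,\nu\Big(\delta+\frac{d_{\rm eff}}{Ns\,(1+\ell/B)^2}\Big)\tag{4}$$

*rounds.*

In the anonymous model, an optimizer must pay the memory term at every step.

**Theorem 3 (Lower bound for non-convex learning).** *Consider the anonymous model with $L\Delta\ge C\varepsilon^2$, $\delta\nu\ge C\Lambda^3$, and $d\ge L\Delta\,\delta\sigma^2/\varepsilon^4$. Every $s$-bit protocol that solves all instances satisfying Assumptions 1 and 2 needs*

$$K\ge\frac{c}{(1+\Lambda/B)^2}\cdot\frac{L\Delta\,\delta\sigma^4}{Ns\,\varepsilon^6}\tag{5}$$

*rounds.*

Theorems 1 and 3 together give the following result.

**Corollary 1.** *Under the conditions of Theorem 3, for $C\ell\le s\le\sigma^2/(N\varepsilon^2)$, the optimal number of rounds is*

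$$\tilde\Theta\Big(\frac{L\Delta\,\delta\sigma^4}{Ns\,\varepsilon^6}\Big).$$

*The memory needed to attain (1) up to logarithmic factors is $\tilde\Theta(1+\sigma^2/(N\varepsilon^2))$ bits.*

For gradient estimation, Theorems 1 and 2 show that additional memory stops helping at $\tilde\Theta(1+d_{\rm eff}/B)$ bits. This threshold decreases with $B$ at fixed $d_{\rm eff}$, because even a protocol with unlimited memory must then wait longer.

The two adversaries have different effective dimensions for a simple reason. An anonymous adversary adds uploads but cannot remove any, so the server sees the directions in which the honest gradients vary. A mobile adversary can erase every gradient that reveals those directions. Against it, matching the unlimited-memory rate requires memory proportional to $d/B$, up to logarithms.

**Remark 1 (Scope).** The anonymous attack uses the adversary's knowledge of states and coins, and it need not be efficient. We make no claim for workers with secret keys. The mobile attack only needs to know which workers drew a rare sample. Our upper bound does not cover $s<C\ell$. For non-convex losses, we do not establish tightness in the mobile model or for $s\gg\sigma^2/(N\varepsilon^2)$.

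## IV. Concluding Remarks

We have quantified the worker memory required for Byzantine robustness. With anonymous uploads, logarithmically many bits remove the error floor in every dimension. Further bits reduce the number of rounds in inverse proportion until the rate of worker-side momentum is reached. Additional server memory or bandwidth cannot improve this trade-off. It remains to treat sublogarithmic memory and to find an efficient decoder for Byzantine fractions near $1/2$.

## Appendix A: Proof of Theorem 1

Write $\mu=\nabla f(x)$. Call an upload *genuine* if an honest worker computed it, whether or not it was later overwritten. The server replaces malformed uploads by a fixed well-formed one.

Take $r=d$ in the mobile model and $r=\min\{d,\lceil144\delta S^2/\varepsilon^2\rceil\}$ in the anonymous model. In both cases, $r=O(d_{\rm eff})$. Set

$$K_1=\Big\lceil\frac{1600\nu}{H}\Big\rceil,\qquad m=\min\Big\{r,\Big\lfloor\frac{s}{C_0\ell}\Big\rfloor\Big\},\qquad T=\Big\lceil\frac{32C_1r}{mN}\Big\rceil,\qquad \vartheta=\frac{\varepsilon}{C_2}.$$

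Let $n=TH$ be the number of genuine reports. The remaining parameters are

$$\begin{aligned}
J&=\max\{100TB,\lceil C_1r/m\rceil\},&\tau&=\lceil C_3\nu J/n\rceil&&\text{if }\delta\le10^{-3},\\
J&=100n^2,&\tau&=\lceil C_3\nu\rceil&&\text{if }\delta>10^{-3}.
\end{aligned}$$

The constants $C_1,C_2,C_3$ are sufficiently large, and $C_0$ is chosen last.

**Step 1: The center.** Let $\mathcal G$ index the $h=K_1H$ genuine raw gradients, and let $\bar X$ be their mean. By Markov's inequality, with probability at least $0.98$,

$$\frac1h\sum_{j\in\mathcal G}\|X_j-\mu\|^2\le100\sigma^2,\qquad\|\bar X-\mu\|\le\frac\varepsilon4.$$

Condition on any history of the first $K_1$ rounds for which this holds. Fewer than $\chi h$ genuine gradients are farther than $10\sigma/\sqrt\chi$ from $\mu$. At least a $(1/2+\chi)$-fraction of the received vectors are genuine. Hence (2) gives $\|v-\mu\|\le30\sigma/\sqrt\chi$, and so

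$$\frac1h\sum_{j\in\mathcal G}\|X_j-v\|^2\le S^2,\qquad\mathbb E\|g(x;\xi)-v\|^2\le S^2.\tag{6}$$

**Step 2: The bias outside $V$.** We claim that

$$\|P_{V^\perp}(\mu-v-\bar Y)\|\le\varepsilon/2.\tag{7}$$

This is trivial when $r=d$. Otherwise the model is anonymous, and every genuine gradient is received. Put $c_j=(\sqrt\delta\|X_j-v\|/S-1)_+$ for genuine vectors and $c_j=-1$ for forged ones. A genuine vector satisfies $X_j-v=(1+c_j)Y_j$. Using (6) and $B/H\le2\delta$, we obtain

$$\bar X-v-\bar Y=\frac1h\sum_jc_jY_j,\qquad\frac1h\sum_jc_j^2\le3\delta,\qquad\operatorname{tr}\hat\Sigma\le3S^2.$$

For every unit vector $e\perp V$, the Cauchy–Schwarz inequality gives

$$\langle e,\bar X-v-\bar Y\rangle^2\le3\delta\,e^\top\hat\Sigma e\le\frac{9\delta S^2}{r}\le\frac{\varepsilon^2}{16}.$$

This proves (7). It remains to estimate $u:=P_V(\mu-v)$ to accuracy $\varepsilon/2$.

**Step 3: The genuine measurements.** The quantizer satisfies $|Q(t)|\le|t|$ and $|Q(t)-t|\le\vartheta+\vartheta t^2/S^2$. Let $a$ be standard Gaussian in $V$, and put $t=\langle a,g(x;\xi)-v\rangle$. Then $\mathbb E[t\mid a]=\langle a,u\rangle$, and $\mathbb Et^2\le S^2$ by (6). If $y$ averages $n'$ copies of $Q(t)$ that are independent given $a$, separating bias from variance gives

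$$\mathbb E|y-\langle a,u\rangle|\le2\vartheta+S/\sqrt{n'}.\tag{8}$$

**Step 4: Decoding for $\delta\le10^{-3}$.** The parameters ensure $n/J\ge8$. The number $n_b$ of genuine reports in bucket $b$ is binomial with parameters $(n,1/J)$. Thus

$$\Pr(n_b=0)\le e^{-8},\qquad\mathbb E[n_b^{-1};\,n_b\ge1]\le2\,\mathbb E[(n_b+1)^{-1}]\le2J/n.$$

Put $\zeta=5000\big(2\vartheta+S\sqrt{2J/(n\tau)}\big)$. By (8) and Markov's inequality, the following hold with probability at least $0.97$:

- At most $2\%$ of the buckets have no genuine report.
- At most $2\%$ of the pairs $(b,i)$ have a genuine average farther than $\zeta$ from $\langle a_{b,i},u\rangle$.

Each forged report affects at most two buckets, so the adversary affects at most $2TB\le0.02J$ buckets. Consequently, $|y_{b,i}-\langle a_{b,i},u\rangle|\le\zeta$ outside a set $\mathcal B$ of at most $Jm/16$ pairs.

Since $Jm\ge C_1r$, with probability at least $0.99$ every $z\in V$ satisfies

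$$\sum_{b,i}|\langle a_{b,i},z\rangle|\ge0.7Jm\|z\|,\qquad\sum_{b,i}\langle a_{b,i},z\rangle^2\le1.21Jm\|z\|^2.\tag{9}$$

These are standard Gaussian estimates [19]. For unit $z$, the first sum has mean $\sqrt{2/\pi}\,Jm$, and symmetrization and contraction bound its expected uniform deviation by $4\sqrt{Jmr}$. For the second, the norm of a $Jm\times r$ Gaussian matrix exceeds $\sqrt{Jm}+\sqrt r+t$ with probability at most $e^{-t^2/2}$.

By (9) and the Cauchy–Schwarz inequality, $\sum_{\mathcal B}|\langle a_{b,i},z\rangle|\le0.275Jm\|z\|$. Take $z=\hat u-u$. Comparing the objective (3) at $\hat u$ and at $u$ gives

$$0\ge\sum_{b,i}|\langle a_{b,i},z\rangle|-2\sum_{\mathcal B}|\langle a_{b,i},z\rangle|-2Jm\zeta\ge Jm\,(0.15\|z\|-2\zeta).$$

Hence $\|\hat u-u\|\le14\zeta\le\varepsilon/2$ for large $C_2$ and $C_3$.

**Step 5: Decoding for $\delta>10^{-3}$.** Put $\zeta=(200/\chi)(2\vartheta+S/\sqrt\tau)$. Each received report $(b,y_1,\dots,y_m)$ defines $m$ constraints $|y_i-\langle a_{b,i},u'\rangle|\le\zeta$ on $u'\in V$. The consensus decoder returns a point $\hat u$ that satisfies as many of the $TNm$ constraints as possible.

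With probability at least $0.99$, the genuine reports use distinct buckets. Given this event, their $nm$ directions are independent standard Gaussians. By (8), with probability at least $0.99$, the vector $u$ violates at most $\chi nm/2$ genuine constraints.

In that case $u$, and therefore $\hat u$, satisfies at least $(1-\delta-\chi/2)TNm$ received constraints. At most $\delta TNm$ constraints are forged. The two vectors thus satisfy at least $(1-2\delta-\chi)TNm\ge\chi nm$ common genuine constraints. Each corresponding direction obeys $|\langle a,\hat u-u\rangle|\le2\zeta$.

For unit $e$, the slab $\{a:|\langle a,e\rangle|\le\chi/2\}$ has Gaussian measure below $0.4\chi$. These slabs have VC dimension $O(r)$, so the expected uniform deviation of their empirical frequencies is $O(\sqrt{r/(nm)})$ [19]. Since $nm\ge16C_1r$, with probability at least $0.99$ each slab contains fewer than $\chi nm$ genuine directions. It follows that $\|\hat u-u\|\le4\zeta/\chi\le\varepsilon/2$.

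**Step 6: Memory and rounds.** In both cases, the total failure probability is below $1/4$.

A counter takes at most $2\tau S^2/\vartheta^2+1=O(\nu^2)$ values, and $\log J=O(\ell)$. The state therefore fits in $C_0\ell m\le s$ bits.

For $\delta\le10^{-3}$, we have $J=O(B+r/m)$ and $T\tau\le T+C_3\nu J/H$. For $\delta>10^{-3}$, we have $T\tau=O(\nu+\nu r/(mN))$ and $\nu=O(\delta\nu)$. Since $r/m=O(1+r\ell/s)$, $1/N\le\delta$, and $\delta\nu\ge1$, both cases give $K_1+T\tau=O(\Gamma)$. This proves (a).

**Step 7: Gradient descent.** Let $I=\lfloor11L\Delta/\varepsilon^2\rfloor+1$, and start at $x=0$. At each iterate, run Algorithm 1 with accuracy $\varepsilon/12$ a total of $O(\ln I)$ times, and apply $\mathrm{Ctr}$ to the results. Each run succeeds with conditional probability at least $3/4$ given the past. By Azuma's inequality and (2), with probability at least $3/4$ each of the first $I$ resulting estimates satisfies $\|\hat g-\nabla f(x)\|\le\varepsilon/4$.

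If $\|\hat g\|\le3\varepsilon/4$, output $x$, which is then $\varepsilon$-stationary. Otherwise $\|\nabla f(x)\|>\varepsilon/2$, and the next iterate $x-\hat g/L$ satisfies

$$f(x-\hat g/L)\le f(x)-\frac{\|\nabla f(x)\|^2-\|\hat g-\nabla f(x)\|^2}{2L}\le f(x)-\frac{3\varepsilon^2}{32L}.$$

This can happen fewer than $I$ times, which proves (b). ∎

## Appendix B: An Attack That Reveals Only the States

Fix integers $k\ge2\cdot10^4$ and $q\ge1$. Put

$$C_\star=2^{24},\qquad p=\frac\delta6,\qquad\alpha^2=\frac{C_\star k}{\delta\nu},\qquad K_0=\Big\lfloor\frac{k\nu}{10^4C_\star Ns}\Big\rfloor.$$

In the anonymous model, assume $\alpha\le1/(8q)$. In the mobile model, assume $q=1$ and $\delta\nu\ge C_\star$.

Let $P_0=\mathcal N(0,I_k)$. For $\theta\in\mathbb R^k$, define a probability measure $P_\theta$ and a scalar $\gamma$ by

$$\begin{aligned}
&\text{anonymous:}&dP_\theta(w)&=(1+\alpha\sin\langle\theta,w\rangle)\,dP_0(w),&\gamma&=\alpha e^{-1/2},\\
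&\text{mobile:}&P_\theta&=\mathcal N(\alpha\theta,I_k),&\gamma&=\alpha.
\end{aligned}$$

Define a random vector $Z$ as follows. With probability $p$, the sample is *flagged*, and $Z=W/(p\gamma)$ with $W\sim P_\theta$. Otherwise $Z=0$.

For unit $\theta$, we have $\mathbb EW=\gamma\theta$. The second moment of $W$ is $k$ in the anonymous model and $k+\alpha^2\le2k$ in the mobile model. Hence

$$\mathbb EZ=\theta,\qquad\mathbb E\|Z\|^2\le\frac{3k}{p\alpha^2}=\frac{18\nu}{C_\star}.\tag{10}$$

Consider an execution in which each oracle answer depends on $\theta$ only through an independent copy of $Z$. Its *record* lists the following items for each round, in order:

1. all coins of the protocol, all queries and flags, and any oracle randomness unrelated to $\theta$;
2. the new states of the honest workers;
3. the server's inbox.

The vectors $W$ are not recorded. Given item 1 and the earlier record, the state and upload of an unflagged worker are determined. Those of a flagged worker are known functions of its vector $W$. Its new state identifies one of at most $2^s$ *cells* that partition $\mathbb R^k$.

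A round *overflows* if more than $qB$ workers are flagged. This has probability at most $(eNp/(qB))^{qB}\le2^{-qB}$.

**Lemma 1.** *There is an adversary such that, in every round without overflow, the conditional law of the inbox given $\theta$ and the preceding record does not depend on $\theta$.*

*Proof.* In the mobile model, overwrite every flagged upload by a fixed message.

In the anonymous model, split the flagged workers into at most $B$ groups of size at most $q$, and assign one Byzantine worker to each group. The remaining Byzantine workers send a fixed message.

Consider a group of size $t$ with recorded cells $A_1,\dots,A_t$. Put $\pi_i=P_0(\cdot\mid A_i)$, and let $\rho_i$ be the density of $P_\theta(\cdot\mid A_i)$ with respect to $\pi_i$. Given the record and $\theta$, the samples $w_1,\dots,w_t$ have joint density $\prod_i\rho_i(w_i)$.

Each $\rho_i$ has mean one and oscillation at most $2\alpha/(1-\alpha)\le2/(7q)$. For $j\le t$, define the following density with respect to $\pi_1\otimes\dots\otimes\pi_t\otimes\pi_j$:

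$$D_j(w_1,\dots,w_t,w')=\frac1t+\big(\rho_j(w_j)-\rho_j(w')\big)\prod_{i<j}\rho_i(w_i).\tag{11}$$

The second term has magnitude at most $2e^{2/7}/(7q)<1/t$, so $D_j\ge0$. Integrating over $w'$ and summing over $j$ gives the telescoping sum

$$1+\sum_{j=1}^t(\rho_j(w_j)-1)\prod_{i<j}\rho_i(w_i)=\prod_{i=1}^t\rho_i(w_i).$$

Thus (11) is a joint law of $(j,w_1,\dots,w_t,w')$ with the correct marginal for the honest samples. After seeing these samples, the adversary draws $(j,w')$ from its conditional law. It sends the upload that worker $j$ would have sent on $w'$.

Exchanging $w_j$ and $w'$ preserves both the multiset of the $t+1$ uploads and the reference measure. It reverses the sign of the second term of (11). That term therefore contributes nothing to the law of the multiset, and the first term does not depend on $\theta$. Treating the groups independently completes the proof. ∎

The *ideal execution* uses this adversary, but delivers a fixed inbox whenever a round overflows. It agrees with the real execution until the first overflow.

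**Lemma 2.** *Let $\theta$ be uniform on the unit sphere. Compute a list of at most $e^{k/64}$ vectors in the unit ball from independent coins and the record of at most $K_0$ ideal rounds. The probability that some listed $z$ satisfies $\langle\theta,z\rangle>1/4$ is at most $0.01$.*

*Proof.* We bound the Fisher information of a cell as in [14], and convert it to mutual information by a logarithmic Sobolev inequality, as in [20].

For a standard normal variable $U$ and an event $A$, Jensen's inequality and $\mathbb Ee^{\lambda|U|}\le2e^{\lambda^2/2}$ give

$$\mathbb E[|U|\mathbf 1_A]\le\Pr(A)\sqrt{2\ln(2/\Pr(A))}.\tag{12}$$

In the anonymous model, $\nabla_\theta P_\theta(A)=\alpha\,\mathbb E_0[\mathbf 1_A\cos\langle\theta,W\rangle\,W]$ and $P_\theta(A)\ge\frac78P_0(A)$. In the mobile model, $\nabla_\theta P_\theta(A)=\alpha\,\mathbb E_\theta[\mathbf 1_A(W-\alpha\theta)]$. Apply (12) in the direction of this gradient. A partition into $2^s$ cells has entropy at most $s\ln2$, so in both models

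$$\sum_A\frac{\|\nabla_\theta P_\theta(A)\|^2}{P_\theta(A)}\le\frac{16}7\alpha^2(s+1)\ln2\le4\alpha^2s.\tag{13}$$

Null cells are omitted; they are the same for every $\theta$.

By Lemma 1, the cells are the only entries of the record $\Pi$ whose conditional laws depend on $\theta$. Relative to the execution with $\theta=0$, the likelihood of $\Pi$ is therefore

$$\mathcal L(\theta)=\prod_{\text{recorded cells }A}\frac{P_\theta(A)}{P_0(A)}.$$

This function is smooth and positive. The summands of $\nabla\ln\mathcal L$ are martingale differences, since $\sum_A\nabla_\theta P_\theta(A)=0$ for each partition. The expected number of recorded cells is at most $NpK_0$. Hence (13) gives $\mathbb E\|\nabla\ln\mathcal L\|^2\le4\alpha^2sNpK_0$.

For the uniform measure on the unit sphere of $\mathbb R^k$, every smooth positive $\mathcal L$ satisfies [21]

$$\int\mathcal L\ln\mathcal L-\Big(\int\mathcal L\Big)\ln\int\mathcal L\le\frac1{2(k-1)}\int\frac{\|\nabla\mathcal L\|^2}{\mathcal L}.$$

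Using the ambient gradient only enlarges the right-hand side. Averaging over records generated with $\theta=0$ yields

$$I(\theta;\Pi)\le\frac{4\alpha^2sNpK_0}{k}\le\frac{C_\star sNK_0}{\nu}\le\frac{k}{10^4}.$$

For a fixed $z$ in the unit ball, the spherical cap bound [22] states that

$$\Pr(\langle\theta,z\rangle>1/4)\le e^{-k/32}.\tag{14}$$

If the list were independent of $\theta$, the event in the lemma would thus have probability at most $e^{-k/64}$. By data processing, its actual probability is at most $64(I(\theta;\Pi)+\ln2)/k\le0.01$. ∎

## Appendix C: Proof of Theorem 2

**The first term.** This is the rare-event argument of [6], applied to whole sample sequences. We may assume $\nu\ge9$, since one round is always necessary.

Compare two instances with oracle $x-X$. In the first, $X=0$. In the second, $X=(\nu/9)\mu$ with probability $9/\nu$ and $X=0$ otherwise, where $\|\mu\|=3\varepsilon$. Both satisfy Assumption 2, and no output is correct for both.

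On the second instance, the adversary behaves honestly. On the first, it draws in advance all $NK$ samples of the second instance. If at most $B$ workers have a nonzero draw, it corrupts those workers and simulates them on these draws. By Markov's inequality, the two views of the server are within total variation distance $9K/(\delta\nu)$. Solving both instances requires distance at least $1/2$, so $K\ge\delta\nu/18$.

**The second term.** Take $q=\lceil\log_2(100d_{\rm eff}\nu)/B\rceil=O(1+\ell/B)$. In the mobile model, $q=1$, and we set $k=d$. In the anonymous model, set

$$k=\min\big\{d,\lfloor\delta\nu/(64C_\star q^2)\rfloor\big\}.$$

In both cases, $k\le d_{\rm eff}$ and $k+1\ge cd_{\rm eff}/q^2$. If $k<2\cdot10^4$, the second term of (4) is $O(\nu/N)=O(\delta\nu)$, and the first bound suffices.

Otherwise Appendix B applies. Draw $\theta$ uniformly from the unit sphere of $\mathbb R^k\subseteq\mathbb R^d$. Take $\mu=3\varepsilon\theta$ and the oracle $x-3\varepsilon Z$, which satisfies Assumption 2 by (10).

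A correct output satisfies $\langle\theta,\hat x/\|\hat x\|\rangle\ge1/2$. If $K\le K_0$, the probability of any overflow is at most $K_02^{-qB}\le0.01$. Lemma 2 then bounds the success probability, averaged over $\theta$, by $0.02$. Therefore $K\ge K_0+1\ge ck\nu/(Ns)$. Combining the two bounds proves (4). ∎

## Appendix D: Proof of Theorem 3

We arrange many copies of the estimation problem so that they must be solved in order. This follows the zero-chain method of [23], [24], with links that are linear in the hidden vector.

**Step 1: The loss.** Let $\theta_1,\dots,\theta_M$ be unit vectors in $\mathbb R^k$, and write $x=(x_1,\dots,x_M)\in\mathbb R^{Mk}$. Put

$$\psi(z)=\frac{z}{\sqrt{1+\|z\|^2}},\qquad y_0=1,\qquad y_i=\langle\theta_i,\psi(x_i)\rangle.$$

Let $\varphi(y)=0$ for $y\le1/4$ and $\varphi(y)=1$ for $y\ge1/2$. In between, let $\varphi(y)=3t^2-2t^3$ with $t=4y-1$. Then $0\le\varphi'\le6$, and $\varphi'$ is Lipschitz. Define

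$$F_j(x;\theta_1,\dots,\theta_j)=\frac18\sum_{i=1}^M\sqrt{1+\|x_i\|^2}-\sum_{i=1}^j\varphi(y_{i-1})(1+y_i),\qquad F=F_M.$$

Since $|y_i|\le1$, we have $F(0)-\inf F\le2M$. The map $\psi$ and its first two derivatives have operator norms bounded by absolute constants. Each summand involves at most two adjacent blocks. Hence $F$ is $L_0$-smooth for an absolute constant $L_0\ge1$.

We claim that

$$y_M\le1/2\quad\Longrightarrow\quad\|\nabla F(x)\|\ge1/64.\tag{15}$$

Let $i$ be the first index with $y_i\le1/2$, so that $\varphi(y_{i-1})=1$. Write $z=\psi(x_i)$ and $\omega=\sqrt{1-\|z\|^2}$. Since $D\psi(x_i)=\omega(I-zz^\top)$,

$$\nabla_{x_i}F=\tfrac18z-\beta\omega(\theta_i-y_iz).$$

Here $\beta=1+\varphi'(y_i)(1+y_{i+1})\ge1$ for $i<M$, and $\beta=1$ for $i=M$. Using $1-y_i^2\ge\omega^2$, we obtain

$$\langle\nabla_{x_i}F,z-\theta_i\rangle=\frac{\|z\|^2-y_i}8+\beta\omega(1-y_i^2-y_i\omega^2)\ge\frac{\|z\|^2-y_i}8+\frac{\omega^3}2.$$

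If $\|z\|^2\ge3/4$, the right-hand side is at least $1/32$. Otherwise $\omega\ge1/2$ and $\|z\|^2-y_i\ge\|z\|^2-\|z\|\ge-1/4$, which gives the same bound. Since $\|z-\theta_i\|\le2$, (15) follows.

**Step 2: The oracle.** For $1\le j\le M$, put

$$i_j(x)=1+\max\{0\le i<j:\ y_i>1/4\}.$$

Let $\xi=(Z_1,\dots,Z_M)$ have independent entries, with $Z_i$ built from $\theta_i$ as in Appendix B. Define

$$G_j(x;\xi)=\nabla_xF_i(x;\theta_1,\dots,\theta_{i-1},Z_i)\quad\text{with }i=i_j(x),$$

where $i$ is held fixed during differentiation. The actual oracle is $G_M$.

Both $\varphi$ and $\varphi'$ vanish on $(-\infty,1/4]$, so $\nabla F(x)=\nabla F_i(x)$ for $i=i_M(x)$. Since $F_i$ is affine in its last argument, $G_M$ is unbiased. Its variance is at most $(1+6^2)\cdot18\nu/C_\star$ by (10). We will use two further facts:

- $G_j$ depends on the hidden vectors only through $\theta_1,\dots,\theta_{j-1}$ and $Z_1,\dots,Z_j$.
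- $G_j(x;\xi)=G_M(x;\xi)$ whenever $y_i\le1/4$ for all $i\ge j$.

**Step 3: Scaling.** Put $\lambda=128L_0\varepsilon/L$ and $M=\lfloor L\Delta/(2^{15}L_0\varepsilon^2)\rfloor\ge2$. Then

$$f(x)=\frac{L\lambda^2}{L_0}F(x/\lambda),\qquad g(x;\xi)=128\,\varepsilon\,G_M(x/\lambda;\xi)$$

satisfy Assumptions 1 and 2. By (15), a correct output has $y_M>1/2$ after rescaling. We work in the rescaled coordinates from now on.

We may assume $K\le\bar K:=\nu^2L\Delta/\varepsilon^2$, since otherwise (5) holds. Take

$$q=\Big\lceil\frac{\log_2(100\bar K)}B\Big\rceil=O(1+\Lambda/B),\qquad k=\Big\lfloor\frac{\delta\nu}{64C_\star q^2}\Big\rfloor.$$

Then $Mk\le d$, and any further coordinates are left unused. The condition $\delta\nu\ge C\Lambda^3$ makes $k$ at least a large constant multiple of $\Lambda$. Thus Appendix B applies, and

$$N(K_0+1)\le e^{k/64},\qquad(NK+1)Me^{-k/32}\le0.01.\tag{16}$$

**Step 4: Levels.** Draw $\theta_1,\dots,\theta_M$ independently and uniformly. The adversary maintains a level $j$, initially $1$. After the honest queries of a round are formed, it increases $j$ by one if some query has $y_j>1/4$. It then applies Lemma 1 to the samples $Z_j$ for the current level.

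In the ideal execution, queries are answered by $G_j$, overflows produce a fixed inbox, and the execution stops on reaching level $M$. At level $j$, the vectors $\theta_{j+1},\dots,\theta_M$ have not been used. They remain independent and uniform given the history.

Call a query or the output *lucky* if it has $y_i>1/4$ for some $i$ above the level at which it was formed. By (14) and (16), the ideal execution produces a lucky point with probability at most $0.01$. It overflows with probability at most $K2^{-qB}\le0.01$.

Without these events, the real and ideal executions coincide until level $M$ is reached. If that level is not reached, the output has $y_M\le1/4$ and is incorrect.

**Step 5: Time spent at each level.** Call a level $j<M$ *short* if it is entered and then left after at most $K_0$ rounds have been answered at that level.

Condition on $\theta_1,\dots,\theta_{j-1}$ and on the history upon entering level $j$. The vector $\theta_j$ is still uniform. Consider the execution that stays at level $j$ for $K_0$ rounds and then forms one more set of queries, extending the protocol arbitrarily if it terminates. This execution agrees with the ideal one until the level is left.

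Its answers depend on $\theta_j$ only through copies of $Z_j$, so Lemma 2 applies. The list consists of the vectors $\psi(x_j)$ from its queries and has at most $N(K_0+1)$ entries. By (16), level $j$ is short with probability at most $0.01$.

Suppose that $K\le(M-1)(K_0+1)/2$. Reaching level $M$ then requires at least $(M-1)/2$ short levels. By Markov's inequality, this has probability at most $0.02$. The success probability, averaged over the hidden vectors, is therefore at most $0.04$, so the protocol fails on some fixed instance. Hence every protocol that solves the problem satisfies

$$K>\frac{(M-1)(K_0+1)}2\ge c\,\frac{L\Delta}{\varepsilon^2}\cdot\frac{\delta\nu^2}{Ns\,q^2},$$

which is (5). ∎
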